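# The Impact of Cooperation on the Frequency of Blow-up Modes in Two Player Trajectory Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Social value orientation (SVO) can make the Nash equilibrium of a trajectory coordination game unbounded. Calderone and Oishi observed numerically that more cooperative players blow up along modes of higher frequency. We determine how far this observation extends in their single-integrator game. We allow time-varying, asymmetric weights, with cross-tracking weights no larger than proximity weights, and consider SVO angles at which each player's problem is strictly convex. Every blow-up mode then has a definite number of lobes, given by an integer frequency index. The index is monotone in cooperation when the players' proximity weights are proportional. In general it can follow any finite walk with steps $\pm1$ that leaves zero and does not return. Nevertheless, its decrease is limited independently of the horizon and the weights. The largest factor by which it can fall when cooperation rises to $(\theta_1,\theta_2)\in(0,\pi/2)^2$ is

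$$\left\lceil \frac{|\log(\tan\theta_1\tan\theta_2)|}{8\log(1+\sqrt2)}\right\rceil,$$

up to an additive error of at most 3.

## 1 Introduction

An autonomous vehicle that shares the road must decide how much weight to give to the goals of others. Social value orientation (Liebrand and McClintock, 1988) records this weight as an angle, and Schwarting et al. (2019) used it to plan around human drivers. A designer who adjusts this angle needs to know what kind of motion the adjustment can excite, since a slow detour and a rapid weave call for different safeguards.

Calderone and Oishi (2024) showed that SVO-Nash equilibria of quadratic games can blow up at cooperative angles, and expressed the blow-up directions as eigenvectors. In a collision avoidance example they found that larger angles appeared to give modes of higher frequency. They also suggested that blow-up points separate regions with qualitatively different solutions, and left both observations for future work.

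For a single agent, such an ordering would follow from Sturm comparison. The equilibrium equations of a game are not self-adjoint, and less is known in that case. Gantmacher and Krein (2002) count the sign changes of eigenvectors of one oscillatory matrix, without assuming symmetry. Pinkus (1998) shows that totally positive matrices obey only a weakened form of eigenvalue interlacing. Ahmad and Lazer (1978), Smith (1980) and Allegretto (1985) compare non-self-adjoint second order systems at the level of disconjugacy and positive solutions, which here corresponds to the first blow-up. For time-invariant, infinite-horizon policy games, Okano (2027) counts stable roots by winding numbers. We know of no earlier comparison theorem for the higher blow-up modes of an SVO game.

The contributions of this paper are 1) a proof of the observed ordering for proportional proximity weights, 2) a bound on its failure for general weights, with examples matching the bound up to an additive constant, and 3) a characterization of the orders in which simple blow-ups can occur.

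Sections 2 and 3 set up the game, and Section 4 defines the frequency index. Section 5 contains the main results. Section 6 returns to the example of Calderone and Oishi, and Section 7 concludes. The longer proofs are in Section 8.

## 2 Social Value Orientation

Given costs $J_1,J_2$, a player with angle $\theta_i\in[0,\pi/2)$ minimizes $\cos\theta_i\,J_i+\sin\theta_i\,J_{-i}$. Equivalently, the player minimizes

$$J_i+t_iJ_{-i},\qquad t_i=\tan\theta_i.$$

We write $\theta\le\theta'$ if $\theta_i\le\theta_i'$ for both players. The Nash expansion of Calderone and Oishi follows the curves

$$\mathcal C_\phi:\quad (t_1,t_2)=t(\cos\phi,\sin\phi),\qquad t\ge0,$$

where $\phi\in(0,\pi/2)$. Both players become more cooperative as $t$ grows. For positive angles, define

$$\gamma(\theta)=|\log(t_1t_2)|,\qquad \gamma_0=8\log(1+\sqrt2)\approx7.05.$$

The quantity $\gamma$ vanishes on the line $\theta_1+\theta_2=\pi/2$, where the two players minimize the same function.

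## 3 Nash Equilibria of Trajectory Games

Each player controls its own velocity from a given position $x_{i0}$, so we may take the trajectory $x_i\in\mathbb R^K$ as its action. The costs are

$$J_i=\tfrac12\sum_{k=1}^K\Big[r_{ik}(x_{ik}-x_{i,k-1})^2+q_{ik}(x_{ik}-\bar x_{ik})^2+\tilde q_{ik}(x_{-i,k}-\bar x_{-i,k})^2-p_{ik}(x_{1k}-x_{2k})^2\Big].$$

The four terms account for control effort, tracking, cross-tracking and proximity. In several space dimensions the coordinates decouple, so we treat one.

**Assumption 1.** Throughout, $r_{ik}>0$, $q_{ik}\ge0$, $p_{ik}>0$ and $0\le\tilde q_{ik}\le p_{ik}$.

Call a matrix *Jacobi* if it is symmetric and tridiagonal, with negative entries next to the diagonal. The Hessian $A_i$ of the first two terms of $J_i$ is Jacobi. Its off-diagonal entries are $-r_{i2},\dots,-r_{iK}$, and its row sums are $r_{i1}+q_{i1},q_{i2},\dots,q_{iK}$. Hence every Jacobi matrix with positive row sums occurs as an $A_i$.

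Put $P_i=\operatorname{diag}(p_{ik})$ and $\tilde Q_i=\operatorname{diag}(\tilde q_{ik})$. The first order conditions are

$$\begin{bmatrix}H_1&W_1\\W_2&H_2\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}=f,\qquad W_i=P_i+t_iP_{-i},\qquad H_i=A_i+t_i\tilde Q_{-i}-W_i,\tag{1}$$

where $f$ collects the initial positions and targets. We call $\theta$ *well-posed* if $H_1,H_2\succ0$. In that case the solutions of (1) are exactly the SVO-Nash equilibria.

As $\theta_i$ grows, $W_i$ increases and $H_i$ decreases by a nonnegative diagonal matrix. Thus every point below a well-posed point is well-posed.

## 4 Blow-up Modes

A *blow-up point* is a well-posed $\theta$ at which the matrix in (1) is singular. A nonzero kernel vector is a *mode*. One round of alternating best responses has linear part

$$T(\theta)=H_1^{-1}W_1H_2^{-1}W_2,$$

and the determinant in (1) is $\det H_1\det H_2\det(I-T)$.

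A matrix is *oscillatory* if its minors are nonnegative and some power has all minors positive. We use three classical facts (Gantmacher and Krein, 2002, Chapter II).

- The inverse of a positive definite Jacobi matrix is oscillatory and has positive entries.
- Oscillatory matrices are closed under products and under multiplication by positive diagonal matrices.
- An oscillatory matrix has simple positive eigenvalues. An eigenvector for the $j$th largest has exactly $j-1$ sign changes, whichever signs are given to its zero entries.

We say that such a vector has $j$ *lobes*. Its first and last entries are nonzero, and any zero entry has neighbors of opposite signs.

**Proposition 1.** At a well-posed $\theta$, the eigenvalues of $T$ satisfy $\mu_1>\dots>\mu_K>0$. The point is a blow-up point if and only if some $\mu_j=1$. The mode is then unique up to scale, and each player's component has exactly $j$ lobes. For all but one value of $x_{10}$, the equilibrium diverges along this mode as the point is approached through nonsingular points.

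*Proof.* Both $T$ and the similar matrix $H_2^{-1}W_2H_1^{-1}W_1$ are oscillatory. The components of a mode are their eigenvectors for the eigenvalue 1, and either component determines the other.

Transposing (1) only exchanges $W_1$ and $W_2$, so a left kernel vector also has nonzero first entry. The position $x_{10}$ enters $f$ only through the term $r_{11}x_{10}$ in its first entry. Hence $f$ lies outside the range for all but one $x_{10}$. No sequence of approaching equilibria can then stay bounded, and every limit of the normalized equilibria lies in the kernel. ∎

**Definition 1.** The *frequency index* of a well-posed point is

$$n(\theta)=\#\{j:\mu_j(\theta)\ge1\}.$$

At a blow-up point, $n(\theta)$ is the number of lobes of the mode. The index is constant on each region cut out by the blow-up points. Near a blow-up point with $j$ lobes, it takes only the values $j-1$ and $j$.

## 5 Order of the Blow-up Modes

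We distinguish two cases, according to whether the players' proximity weights have the same time profile.

### 5.1 Case 1: Proportional Proximity Weights

**Proposition 2.** Suppose $P_2=cP_1$ for some $c>0$. On the well-posed region, every $\mu_j$ is strictly increasing in each angle. Hence $n$ is nondecreasing, and each blow-up along $\mathcal C_\phi$ has one more lobe than the preceding one.

*Proof.* The matrix $T$ is similar to $(1+ct_1)(c+t_2)B_1B_2$, where $B_i=P_1^{1/2}H_i^{-1}P_1^{1/2}\succ0$ is nondecreasing in $t_i$. The product $B_1B_2$ is similar to both $B_2^{1/2}B_1B_2^{1/2}$ and $B_1^{1/2}B_2B_1^{1/2}$. By the min-max principle, its eigenvalues are nondecreasing in each $t_i$. The scalar factor is strictly increasing. ∎

### 5.2 Case 2: General Proximity Weights

#### 5.2.1 The Largest Possible Drop

Monotonicity fails in general, but a multiplicative form of it survives. At a point $\theta'$, let $\rho_-$ and $\rho_+$ be the least and greatest diagonal entries of $W_1W_2^{-1}$, and put $\omega=\log(\rho_+/\rho_-)$. For positive angles, each entry

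$$\frac{p_{1k}+t_1'p_{2k}}{t_2'p_{1k}+p_{2k}}$$

lies between $t_1'$ and $1/t_2'$. Therefore $\omega\le\gamma(\theta')$ in every game.

**Proposition 3 (Upper bound).** If $\theta'$ is well-posed and $\theta\le\theta'$, then

$$n(\theta)\le\big(\lceil\omega/\gamma_0\rceil+3\big)\,n(\theta').$$

*Proof.* See Appendix 8.1. ∎

**Proposition 4 (Matching examples).** Let $\theta'\in(0,\pi/2)^2$ satisfy $\theta_1'+\theta_2'\ne\pi/2$, and set

$$m=\max\{2,\lceil\gamma(\theta')/\gamma_0\rceil\}.$$

For every integer $\nu\ge1$ there are a game of horizon $\nu(2m-1)$ in which $\theta'$ is well-posed, and an earlier point $\theta$ on the curve $\mathcal C_\phi$ through $\theta'$, such that

$$n(\theta)=\nu m,\qquad n(\theta')=\nu.$$

*Proof.* See Appendix 8.3. ∎

Let $\mathcal R(\theta')$ be the supremum of $n(\theta)/n(\theta')$ over all $\theta\le\theta'$ and all games, of any horizon, in which $\theta'$ is well-posed and $n(\theta')\ge1$. The two propositions give our main result.

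**Corollary 1.** For every $\theta'\in(0,\pi/2)^2$,

$$\left\lceil\frac{\gamma(\theta')}{\gamma_0}\right\rceil\le\mathcal R(\theta')\le\left\lceil\frac{\gamma(\theta')}{\gamma_0}\right\rceil+3.$$

**Remark 1.** The drop is visible in the modes themselves. By continuity of the $\mu_j$, the curve in Proposition 4 passes a blow-up with $\nu m$ lobes and, for $\nu\ge2$, later passes one with $\nu+1$ lobes. The ratio tends to $m$ as $\nu$ grows.

#### 5.2.2 Attainable Orders

Suppose the selfish point $(0,0)$ is well-posed and has index zero. Along $\mathcal C_\phi$, the determinant in (1) is then a nonzero polynomial in $t$. Call a blow-up *simple* if it is a simple root.

**Proposition 5.** Fix $\phi\in(0,\pi/2)$ and integers $n_0=0,n_1,\dots,n_N$. The following are equivalent.

1. Some game has index zero at the selfish point, its first $N$ blow-ups along $\mathcal C_\phi$ are simple, and its index just after the $l$th is $n_l$.
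2. For $1\le l\le N$, we have $|n_l-n_{l-1}|=1$ and $n_l\ge1$.

The $l$th mode then has $\max(n_{l-1},n_l)$ lobes.

*Proof.* See Appendix 8.4. ∎

For example, as two equally cooperative players become more cooperative, their successive modes can have $1,2,\dots,m,m,m-1,\dots,2$ lobes, for any $m\ge2$.

## 6 Application: Single-Integrator Trajectory Coordination

The example of Calderone and Oishi (2024, Section 6.2) has $p_{ik}=6$, $\tilde q_{ik}=0.1$ and $A_1=A_2=A\succ20I$. It satisfies Assumption 1 and belongs to Case 1. At the selfish point $T=36(A-6I)^{-2}\prec I$, so the index starts at zero.

By Propositions 1 and 2, the $j$th well-posed blow-up along every $\mathcal C_\phi$ has exactly $j$ lobes in each nonzero spatial coordinate. This proves the ordering they observed, and the index labels the regions between the blow-ups.

## 7 Discussion & Conclusion

The observed link between cooperation and frequency is exact when the players' proximity weights are proportional. For general weights it holds up to a factor that Corollary 1 determines within 3.

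For moderate angles this factor is small. If $10^{-3}\le\tan\theta_1'\tan\theta_2'\le10^3$, it is at most 4. A large drop requires an angle exponentially close to $0$ or $\pi/2$. Our examples also use very unequal players and strongly time-varying weights, so they describe the worst case and need not be typical.

We have not determined the exact additive constant in Corollary 1. Higher order dynamics and feedback strategies also remain to be studied, since the proofs rely on the Jacobi structure of (1).

## 8 Appendix

### 8.1 Proof of Proposition 3

Write $n=n(\theta)$ and $n'=n(\theta')$. We may assume $n\ge1$ and $n'<K$. As in Sturm's argument, we compare the lobes of an eigenvector at $\theta$ with those of an eigenvector at $\theta'$. The difficulty is that the two players change sign at different times.

#### Normalization

Let $h_i$ be the diagonal matrix formed from the positive vector $H_i(\theta')^{-1}(e_1+e_K)$. At both $\theta$ and $\theta'$, replace $H_i$ by $h_iH_ih_i$ and $W_i$ by $h_1h_2W_i$. This preserves the $\mu_j$, the signs of eigenvectors, and $\rho_\pm$.

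Write $L_i$ for the new $H_i(\theta')$ and $w_{ik}$ for the diagonal entries of the new $W_i(\theta')$. Then $H_i(\theta)-L_i$ is a nonnegative diagonal matrix, and $W_i(\theta)_{kk}\le w_{ik}$. The row sums of $L_i$ vanish, except for the first and last, which are positive. Hence there are $c_{ik}>0$ with

$$(L_ix)_k=c_{ik}(x_k-x_{k-1})-c_{i,k+1}(x_{k+1}-x_k),\qquad x_0=x_{K+1}=0.$$

Extend vectors to $[0,K+1]$ by linear interpolation. Let $R_i$ be a continuous function with slope $1/c_{ik}$ on $(k-1,k)$. Then $(L_ix)_k$ is minus the jump of $dx/dR_i$ at $k$.

For real $a<b$ in $[0,K+1]$ and an integer $k\in(a,b)$, Green's formula for the second derivative gives

$$x_k=\ell(k)+\sum_{k'\in(a,b)}G_i(k,k')(L_ix)_{k'},\tag{2}$$

$$G_i(k,k')=\frac{\big(R_i(\min(k,k'))-R_i(a)\big)\big(R_i(b)-R_i(\max(k,k'))\big)}{R_i(b)-R_i(a)}.$$

Here $\ell$ is affine in $R_i$ and agrees with $x$ at $a$ and $b$. All sums run over integers.

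#### Matching the lobes

At either $\theta$ or $\theta'$, the eigenvalue $\mu_M$ gives a solution of

$$H_1x_1=\lambda W_1x_2,\qquad H_2x_2=\lambda W_2x_1,\qquad\lambda=\mu_M^{-1/2},\tag{3}$$

with $M$ lobes in each component. Let $0=a_0<\dots<a_M=K+1$ and $0=b_0<\dots<b_M=K+1$ be the zeros of $x_1$ and $x_2$. Define the $j$th *core* and *span* by

$$O_j=(a_{j-1},a_j)\cap(b_{j-1},b_j),\qquad U_j=(a_{j-1},a_j)\cup(b_{j-1},b_j).$$

**Lemma 1.** Each core contains an integer, and $x_1,x_2$ have the same sign on it.

*Proof.* Let $\varepsilon$ be the sign of $x_1$ on its $j$th lobe. By (2) with $\ell=0$, some integer $k_j$ in this lobe has $\varepsilon(L_1x_1)_{k_j}>0$. Then $\varepsilon(H_1x_1)_{k_j}>0$, so $\varepsilon x_{2,k_j}>0$. Thus $x_2$ alternates strictly at $k_1<\dots<k_M$. Since it has only $M$ lobes, $k_j$ lies in the $j$th. ∎

In particular, $a_j,b_j\in(k_j,k_{j+1})$ for $1\le j<M$. So the $j$th lobe of one component meets only lobes $j-1,j,j+1$ of the other.

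From now on, the zeros, cores and spans refer to the solution at $\theta$ with $M=n$, for which $\lambda\le1$. For vectors indexed by the integers of a core $O_j$, put

$$(\mathcal G_iv)_k=\sum_{k'\in O_j}G_i(k,k')w_{ik'}v_{k'},$$

where $G_i$ is the Green's function of the $j$th lobe of $x_i$.

**Lemma 2.** If positive vectors $v_1,v_2$ on a core satisfy $\mathcal G_1v_2\le c_1v_1$ and $\mathcal G_2v_1\le c_2v_2$, then $c_1c_2\ge1$.

*Proof.* On the $j$th lobe of $x_1$, with sign $\varepsilon$, we have

$$\varepsilon(L_1x_1)_k\le\lambda W_1(\theta)_{kk}\,\varepsilon x_{2k}.$$

The right side is at most $w_{1k}|x_{2k}|$ on the core and is nonpositive on the rest of the lobe. Hence (2) gives $|x_1|\le\mathcal G_1|x_2|$ on the core. Likewise $|x_2|\le\mathcal G_2|x_1|$. The positive numbers $m_i=\max_{k\in O_j}|x_{ik}|/v_{ik}$ therefore satisfy $m_1\le c_1m_2$ and $m_2\le c_2m_1$. ∎

#### Windows

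Let $(y_1,y_2)$ solve (3) at $\theta'$ with $M=n'+1$. Its parameter $\lambda'$ exceeds 1. For $1\le l\le n'$, call the closed interval between the $l$th interior zeros of $y_1$ and $y_2$ a *window*. By Lemma 1 the windows are disjoint. We have $y_1y_2<0$ in their interiors, and $y_1y_2>0$ at points of $(0,K+1)$ outside them.

Every span $U_j$ meets a window. Otherwise we may take $y_1,y_2>0$ on $U_j$. Then (2) gives $y_1\ge\lambda'\mathcal G_1y_2$ and $y_2\ge\lambda'\mathcal G_2y_1$, contradicting Lemma 2.

There are $n$ spans and $n'$ windows, so the next lemma completes the proof of Proposition 3.

**Lemma 3.** A window meets at most $\lceil\omega/\gamma_0\rceil+3$ spans.

*Proof.* Let the window be $[\alpha,\beta]$, and let $j_-$ and $j_+$ be the first and last indices whose spans meet it. We may assume $j_+-j_-\ge3$. We have

$$\inf O_{j_-+1}=\sup U_{j_-}>\alpha,\qquad \sup O_{j_+-1}=\inf U_{j_+}<\beta.$$

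Thus, for $j_-+1\le j\le j_+-2$, the cores $O_j,O_{j+1}$ and the points $a_j,b_j$ lie in $(\alpha,\beta)$.

Exchanging the players does not change $\omega$. We may therefore assume that $y=y_1$ and $z=-y_2$ are positive on $(\alpha,\beta)$, with $y(\alpha)=z(\beta)=0$. Put

$$\xi=dy/dR_1,\qquad\zeta=-dz/dR_2,$$

using the average of the one-sided values at integers. At an integer $k\in(\alpha,\beta)$, the function $\xi$ rises by $\lambda'w_{1k}z_k$ and $\zeta$ falls by $\lambda'w_{2k}y_k$. Also $\xi(\alpha+)>0$ and $\zeta(\beta-)>0$. Hence, on $(\alpha,\beta)$, the functions $y,\xi$ are positive and nondecreasing, while $z,\zeta$ are positive and nonincreasing. Define

$$\Phi_j=\frac{y(a_j)\,\xi(a_j)}{z(b_j)\,\zeta(b_j)},\qquad j_-+1\le j\le j_+-2.$$

*Step 1: $\rho_-<\Phi_j<\rho_+$.* Work on the core $O=O_{j+1}$. Since $\zeta$ stays positive up to $\beta$,

$$\sum_{k\in O,\ k>\tau}w_{2k}y_k<\zeta(\tau)\qquad(b_j\le\tau<\beta).\tag{4}$$

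Using $G_2(k,k')\le R_2(k')-R_2(b_j)$ and integrating (4), we obtain

$$(\mathcal G_2y)_k\le\sum_{k'\in O}\big(R_2(k')-R_2(b_j)\big)w_{2k'}y_{k'}\le\int_{b_j}^\beta\zeta\,dR_2=z(b_j).$$

Moreover, $G_1(k,k')\le R_1(k)-R_1(a_j)\le y_k/\xi(a_j)$, so

$$(\mathcal G_1\mathbf 1)_k\le\frac{y_k}{\xi(a_j)}\sum_{k'\in O}w_{1k'}.$$

By (4) at $\tau=b_j$, the last sum is less than $\rho_+\zeta(b_j)/y(a_j)$. Lemma 2 with $v_1=y$ and $v_2=\mathbf 1$ now gives $\Phi_j<\rho_+$.

Reversing time and exchanging the players replaces $\Phi_j$ by $1/\Phi_j$ and $\rho_+$ by $1/\rho_-$. The same argument on $O_j$ therefore gives $\Phi_j>\rho_-$.

*Step 2: $\Phi_j\ge e^{\gamma_0}\Phi_{j-1}$ whenever both are defined.* Now both $j$th lobes lie inside the window. Write $a=a_{j-1}$ and $b=a_j$, and set

$$X=\frac{\xi(b)}{\xi(a)}=e^{2g_1},\qquad Y=\frac{y(b)}{y(a)}=e^{2g_2},\qquad \frac{\zeta(b_{j-1})}{\zeta(b_j)}=e^{2g_3},\qquad\frac{z(b_{j-1})}{z(b_j)}=e^{2g_4}.$$

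For an integer $k\in O_j$, put $d=R_1(k)-R_1(a)$ and $d'=R_1(b)-R_1(k)$. Monotonicity of $\xi$ gives

$$\frac{y(b)-y_k}{d'}\le X\,\frac{y_k-y(a)}{d},\qquad\text{so}\qquad y_k\ge y(a)\frac{dY+d'X}{d+d'X}.$$

The affine interpolant in (2) is $\ell(k)=y(a)(d'+dY)/(d+d')$. By the arithmetic-geometric mean inequality,

$$\frac{\ell(k)}{y_k}-1\le\frac{dd'(X-1)(Y-1)}{(d+d')(dY+d'X)}\le\frac{(X-1)(Y-1)}{4\sqrt{XY}}=\sinh g_1\sinh g_2.$$

Formula (2) also gives $\ell-y\ge\mathcal G_1z$. Therefore

$$\mathcal G_1z\le(\sinh g_1\sinh g_2)\,y,$$

and symmetrically $\mathcal G_2y\le(\sinh g_3\sinh g_4)\,z$. By Lemma 2, $\prod_{i=1}^4\sinh g_i\ge1$. Since $\log\sinh$ is concave and increasing, the mean of the $g_i$ is at least $\operatorname{arcsinh}1=\log(1+\sqrt2)$. Thus

$$\log(\Phi_j/\Phi_{j-1})=2\sum_{i=1}^4g_i\ge\gamma_0.$$

The two steps give $(j_+-j_--3)\gamma_0<\omega$. Hence $j_+-j_-+1\le\lceil\omega/\gamma_0\rceil+3$. ∎

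### 8.2 An Embedding Lemma

Both constructions concentrate the interaction at odd times. The even times act as barriers in player 1's cost, which cooperation lowers. The ratio of the two interaction weights grows geometrically in time. We handle this growth by a diagonal similarity, as in the imaginary gauge transformation of Hatano and Nelson (1996).

Let $m\ge2$ and $K=2m-1$. Take $K\times K$ Jacobi matrices $\hat H_1,\hat H_2$, a diagonal matrix $D\succeq0$, and numbers $0\le s_-<s_+$. Assume that $\hat H_1+s_-D\succ0$ and that $\hat H_2\succ0$ has nonnegative row sums.

Let $C_1(s)$ and $C_2$ be the $m\times m$ Schur complements of $\hat H_1+sD$ and $\hat H_2$ obtained by eliminating the even indices. For $\sigma>1$, put

$$S=\operatorname{diag}(\sigma,\dots,\sigma^m),\qquad Z(s)=(SC_2S^{-1})(S^{-1}C_1(s)S).$$

**Lemma 4.** Let $w>0$, and let $\theta'\in(0,\pi/2)^2$ satisfy $4(m-1)\log\sigma<\gamma(\theta')$. There is a sequence of games of horizon $K$, with associated numbers $\delta\downarrow0$, having the following properties.

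1. For $s\in[s_-,s_+]$, the point $\theta(s)$ given by $t_i=(1-\delta s)t_i'$ is well-posed.
2. The coefficients of $\det(\mu I-T(\theta(s)))$ converge in $C^1[s_-,s_+]$ to those of $\mu^{m-1}\det(\mu I-w^2Z(s)^{-1})$.

In particular, $Z(s)$ has positive eigenvalues. If none equals $w^2$, then $n(\theta(s))$ is eventually the number of them below $w^2$.

*Proof.* Choose $c>0$ so that all the numbers $c^2\sigma^{4j}$, $1\le j\le m$, lie strictly between $t_1'$ and $1/t_2'$. Define diagonal matrices $\hat W_1,\hat W_2$ with entries $cw\sigma^{2j}$ and $c^{-1}w\sigma^{-2j}$ at index $2j-1$. At index $2j$, use $\epsilon>0$ times these values.

Each pair of entries lies in the open cone spanned by $(1,t_2')$ and $(t_1',1)$. Hence there are positive diagonal matrices $\hat P_i$ with $\hat W_i=\hat P_i+t_i'\hat P_{-i}$. Put $D_\epsilon=D+\epsilon I$ and $E=\delta t_1'\hat P_2D_\epsilon^{-1}$, and define

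$$P_i=E\hat P_i,\qquad\tilde Q_i=0,\qquad A_1=E\hat H_1E+E\hat W_1,\qquad A_2=\hat H_2+E\hat W_2.$$

Fix $\epsilon$. For small $\delta$, both $A_i$ are Jacobi with positive row sums. For $A_1$ this holds because its first term is $O(\delta^2)$, while its second has positive diagonal of order $\delta$. These data therefore define a game satisfying Assumption 1. At $\theta(s)$,

$$H_1=E(\hat H_1+sD_\epsilon)E,\qquad H_2=\hat H_2+\delta st_2'E\hat P_1,\qquad W_i=E(\hat W_i-\delta st_i'\hat P_{-i}).$$

This proves well-posedness. As $\delta\to0$,

$$ETE^{-1}\longrightarrow(\hat H_1+sD_\epsilon)^{-1}\hat W_1\hat H_2^{-1}\hat W_2\quad\text{in }C^1[s_-,s_+].$$

Now let $\epsilon\to0$. The limit, again in $C^1$, has zero even columns. Its block on the odd indices is

$$w^2C_1(s)^{-1}S^2C_2^{-1}S^{-2}=w^2SZ(s)^{-1}S^{-1}.$$

Choosing $\delta$ sufficiently small for each $\epsilon$ gives the required sequence. ∎

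### 8.3 Proof of Proposition 4

Let $\hat H_1=\hat H_2$ have diagonal $(3,4,\dots,4,3)$ and adjacent entries $-2$. This matrix is positive definite with nonnegative row sums. Let $D$ be 1 at even indices and 0 at odd indices, and take $s_-=0$. Then

$$C_1(s)=D_0-\frac4{4+s}\sum_{j<m}(e_j+e_{j+1})(e_j+e_{j+1})^\top,\qquad D_0=\operatorname{diag}(3,4,\dots,4,3).$$

The matrix $C=C_1(0)=C_2$ has diagonal 2 and adjacent entries $-1$, so $0\prec C\prec4I$. With $X=SCS^{-1}$,

$$Z(0)=XX^\top,\qquad \lim_{s\to\infty}Z(s)=SCD_0S^{-1}.$$

*Suppose $\gamma(\theta')>\gamma_0$.* Take $\sigma=3+2\sqrt2$ and $w=4$. Then $4(m-1)\log\sigma=(m-1)\gamma_0<\gamma(\theta')$. All eigenvalues of $CD_0$ are below $16=w^2$.

Deleting the first row and last column of $X$ leaves $-\sigma(I-\Sigma/\sigma)^2$, where $\Sigma$ is the nilpotent upper shift. By the finite Neumann series, the inverse of this submatrix has norm strictly less than

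$$\frac1{\sigma(1-1/\sigma)^2}=\frac1{\sigma+\sigma^{-1}-2}=\frac14.$$

So at least $m-1$ eigenvalues of $Z(0)$ exceed $w^2$.

*Suppose $0<\gamma(\theta')\le\gamma_0$.* Then $m=2$. Take $1<\sigma<e^{\gamma(\theta')/4}$. The eigenvalues of $CD_0=3C$ are 3 and 9. The matrix $Z(0)$ has determinant 9 and trace $8+\sigma^2+\sigma^{-2}>10$, so its larger eigenvalue exceeds 9. Choose $w^2$ strictly between 9 and this eigenvalue.

In both cases, the least singular value of $X$ is at most the least eigenvalue of $C$, which is below $w$. Thus $Z(0)$ has exactly one eigenvalue below $w^2$, while $Z(s_+)$ has $m$ for large $s_+$. Neither has an eigenvalue equal to $w^2$. Lemma 4 gives the result for $\nu=1$, with $\theta=\theta(s_+)$ and neither point a blow-up point.

For general $\nu$, form block diagonal matrices from $\nu$ copies of each $A_i$ and $P_i$. Insert small negative entries at the joints of the $A_i$ to make them Jacobi. Positive row sums and well-posedness persist. By continuity, the two indices are $\nu m$ and $\nu$. ∎

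### 8.4 Proof of Proposition 5

*Necessity.* Across a blow-up the index changes by at most one. Away from blow-ups the determinant in (1) has sign $(-1)^n$, so the index does change at a simple root. By Proposition 3, a positive index cannot return to zero. The lobe count follows from Proposition 1.

*Sufficiency.* Append downward steps until the walk ends at 1. If its length is then one, append one upward and one downward step. It suffices to realize the extended walk, so assume $N=2m-1$ with $m\ge2$.

Let the upward steps have positions $u_1<\dots<u_m$ and the downward steps have positions $d_1<\dots<d_{m-1}$. Positivity of the walk implies $d_j>u_{j+1}$. Define

$$\alpha_j(s)=81^{u_j}s,\qquad\beta_j(s)=\frac1{81^{d_j}s},\qquad s_l=81^{-l-1/2}\quad(0\le l\le N).$$

Let $B(s)$ be upper bidiagonal, with $B_{jj}=\sqrt{\alpha_j}$ and $B_{j,j+1}=\sqrt{\beta_j}$.

At $s=s_l$, each of these entries is either at least 3 or at most $1/3$. The large ones are $B_{jj}$ with $u_j>l$ and $B_{j,j+1}$ with $d_j\le l$. Since $d_j>u_{j+1}>u_j$, no two large entries share a row or column. The small entries form a matrix of norm at most $2/3$. Hence 1 is not a singular value of $B(s_l)$, and the number of singular values below 1 is

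$$m-\#\{j:u_j>l\}-\#\{j:d_j\le l\}=n_l.\tag{5}$$

By the Cauchy–Binet formula, $F(s)=\det(I-B^\top B)$ is a signed sum of squared minors of $B$. Every nonzero squared minor of this bidiagonal matrix is a product of distinct $\alpha_j$ and $\beta_j$. So $s^{m-1}F(s)$ is a polynomial of degree at most $N$. By (5), its signs alternate at $s_0,\dots,s_N$. It therefore has exactly one zero between each consecutive pair, and these zeros are simple.

We now realize this model by a game. For small $\eta>0$, let $\hat H_1$ have zero diagonal and adjacent entries $-\sqrt\eta$. Put

$$\hat H_2=I+\hat H_1,\qquad D=\operatorname{diag}(81^{u_1},81^{d_1},81^{u_2},\dots,81^{d_{m-1}},81^{u_m}).$$

Take $\sigma=1/\eta$, $w=1$ and $[s_-,s_+]=[s_N,s_0]$. The matrix hypotheses of Lemma 4 hold for small $\eta$. With $v_j=e_j+e_{j+1}$,

$$C_1(s)=\operatorname{diag}(\alpha_j)-\eta\sum_{j<m}\beta_jv_jv_j^\top,\qquad C_2=I-\eta\sum_{j<m}v_jv_j^\top.$$

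As $\eta\to0$, the matrix $Z(s)$ converges in $C^1$ to

$$\Big(I-\sum_{j<m}e_{j+1}e_j^\top\Big)\Big(\operatorname{diag}(\alpha_j)-\sum_{j<m}\beta_je_je_{j+1}^\top\Big).$$

This limit is tridiagonal. Its diagonal entries are $\alpha_j+\beta_{j-1}$, with $\beta_0=0$, and its opposite off-diagonal entries have products $\alpha_j\beta_j$. It therefore has the same characteristic polynomial as $B^\top B$.

The counts (5), and the property of having exactly these $N$ simple zeros on $[s_N,s_0]$, persist under small $C^1$ perturbations. Fix $\eta$ small enough to preserve them. Choose $\theta'$ on $\mathcal C_\phi$ so close to the origin that $\gamma(\theta')>4(m-1)\log\sigma$.

Lemma 4 now gives a game with exactly $N$ blow-ups for $s\in[s_N,s_0]$. All are simple, and $n(\theta(s_l))=n_l$. Cooperation increases as $s$ decreases. Since $n(\theta(s_0))=0$, Proposition 3 excludes any earlier blow-up. ∎
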